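# RENT IS NOT A CONSTANT: TIGHT COMPETITIVE LIMITS FOR REVERSIBLE MEMORY CONSOLIDATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An agent that splits $N$ items between a memory and a classifier head pays rent on queries answered from memory, and crowding errors on queries answered by the head. Recent work gives a deterministic promote-and-demote policy whose competitive ratio is exponential in $N$, and asks whether the exponential is needed. Its model lets rent grow with the size of the memory, but its online theorems hold rent fixed. We restore the growth and show that it decides the answer. Our results concern Gaussian classes with a shared covariance, and our lower bounds use prices that differ widely between items.

If each item's rent varies by a factor of at most $\kappa$, ratio $2\kappa+5$ is achievable, and no bound below $2\kappa$ holds for all $N$. With equal-size items and retrieval failures proportional to memory size, the best worst-case deterministic ratio is $\Theta(N)$. If the failure curve may be steep, or one item may be much larger than the rest, it is exactly $2^{N+1}-3$. In those two settings, randomized policies cannot beat $N/200$.

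## 1 INTRODUCTION

A memory gets worse as it fills. The more it holds, the more often a lookup fails, so leaving one item in memory raises the cost of every other item kept there.

Anonymous (2027), cited below as PRB, prices the decision to *promote* an item from memory into the weights. Promoted classes *crowd* one another in the head. When crowding is paid on every query, PRB shows that no promote-only policy has a bounded competitive ratio. With *demotion* allowed, its Theorem 3 achieves
$$2(2^{N+1}-1)\max_i\max(1,c_{\mathrm{dem},i}/C_i),$$
where $C_i$ and $c_{\mathrm{dem},i}$ are the prices of the two moves. Its Remark 4 replaces the exponential by $O(N^2)$ using randomization. Whether a deterministic policy can avoid the exponential is left open.

PRB's Definition 1 makes rent depend on the size of the memory, while its online theorems use a constant. The proof of its Theorem 3 covers growing rent too, because it needs only nonnegative service costs. We determine how far that theorem can be improved once the growth is kept.

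A star shows the difficulty. One class, the *hub*, lies near many others, the *leaves*. A leaf that shares the head with the hub is crowded. Demoting the hub ends the crowding, but the hub then pays rent, and that rent rises with the number of leaves in memory. Some query hurts the agent wherever it stands.

A planner has two escapes: keep the queried leaf out of the head, or keep the hub in an emptier memory. Suppose prices fall steeply from each leaf to the next. Whenever the agent moves one leaf, the planner can then rearrange all cheaper leaves almost for free. Our lower bounds count how many planners can stay safe in this way at once.

Which parts are borrowed? The averaging arguments, the steep prices and the meters in our upper bound are established tools (Section 2). What is new is that $N$ queries, with costs dictated by a Gaussian head and a growing memory, suffice to make the problem as hard as an unrestricted task system on its $2^N-1$ useful states. We prove three results.

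1. *Affine rent* (Theorem 1). For the rent formula of PRB's Definition 1, we find the best deterministic ratio up to a constant factor, for every affine failure curve. It can be linear in $N$.
2. *The exponential* (Theorem 2). With a steep curve or one bulky item, the best worst-case ratio is exactly $2^{N+1}-3$. PRB's bound can lose its price factor and be roughly halved, and it can go no lower.
3. *Randomization* (Theorem 3). In the same two settings, PRB's $O(N^2)$ cannot be improved below $\Omega(N)$.

## 2 RELATED WORK

**Task systems.** Every metrical task system on $n$ states has a deterministic $(2n-1)$-competitive algorithm, and this is optimal when arbitrary tasks are allowed (Borodin et al., 1992). The lower bound uses a separate task for each state, whereas we have only logarithmically many. Bubeck & Rabani (2019) obtain $\Theta(n)$ from two request types on certain trees, but they design the cost vectors freely. Averaging over $2n-1$ offline schedules goes back to Manasse et al. (1990).

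**Steep prices.** Widely separated weights drive the lower bounds for weighted $k$-server (Bansal et al., 2017). The closest technique is that of Celli et al. (2026, Section 3) for generalized $k$-server. They keep labelled offline solutions on a weighted hypercube, with each bit depending only on the algorithm's heavier bits. Our deterministic lower bounds use the same accounting with different offline configurations and only $N$ request types.

Our randomized recursion follows the two-subspace method of Karloff et al. (1994) and Blum et al. (2000). Christianson (2026) proves a related linear bound for chasing arbitrary convex bodies.

**Pairwise conflicts and caching.** In fully dynamic 2-recoloring, each request asks that two vertices be kept apart. Rajaraman & Wasim (2024) prove bounds of $\Omega(n)$ and $O(n\log n)$ for its unweighted, capacity-augmented version. One of our instances makes rent and crowding imitate such requests. Our upper bound adapts the credit meters of file caching (Young, 2002; Koufogiannakis & Young, 2013; Epstein et al., 2015).

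## 3 THE MODEL: A MEMORY THAT FILLS UP

There are $N\ge2$ items. Item $i$ is a class with features drawn from $\mathcal N(\mu_i,\Sigma)$, and the means are distinct. The head holds a set $W$, initially empty, and the memory $M$ holds the rest. Item $i$ has integer size $s_i\ge1$, and the memory has size $m=\sum_{i\in M}s_i$.

In each round a query $q$ is revealed. The policy may then change $W$, paying $C_i>0$ per promotion and $c_{\mathrm{dem},i}\ge0$ per demotion. Finally it pays
$$
c_q(W)=\begin{cases}r_q(m)=c_{\mathrm{ret}}+\ell\,\Delta_q\,p(m),&q\in M,\\ \ell\,E_q(W),&q\in W.\end{cases}
$$

- $E_q(W)$ is the probability that a sample of class $q$ is closer, in Mahalanobis distance, to another mean in $W$ than to $\mu_q$. This is the error of PRB's head (its Proposition 10).
- The *failure curve* $p$ is nondecreasing, with values in $(0,1]$ on the possible nonzero sizes.
- $\Delta_q\in(0,1]$ is the loss from a failed lookup. PRB writes it as $e_{\mathrm{miss}}(q)-e_{\mathrm W}(q)$, and we treat it as a fixed number.
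- $c_{\mathrm{ret}}\ge0$ is the cost of a lookup, and $\ell>0$ converts errors to cost.

PRB's Definition 1 has *equal sizes*, $s_i=1$, and an affine curve $p(m)=p_0+\rho m$. Its online theorems correspond to constant $p$. The *spread* of an instance is
$$\kappa=\max_i\frac{r_i(s_1+\dots+s_N)}{r_i(s_i)}.$$

A policy is $c$-competitive if it pays at most $c\cdot\mathrm{OPT}+c_0$ on every stream. Here $\mathrm{OPT}$ is the offline optimum with demotion, and $c_0$ may depend on the instance but not the stream. Let $R(I)$ be the infimum of such $c$ over deterministic policies for instance $I$. Randomized policies are judged by expected cost on streams fixed in advance.

## 4 THE LIMITS: WHAT GROWING RENT COSTS

All lower bounds below hold even when demotion is free.

**Theorem 1 (Affine rent: the ratio follows the spread).**

*(a) Every instance of spread $\kappa$ has a deterministic $(2\kappa+5)$-competitive policy that stores one meter and one bit per item.*

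*(b) Fix $N\ge4$ and a failure curve $p(m)=p_0+\rho m$ with $p_0,\rho\ge0$. The supremum $R^*$ of $R(I)$ over equal-size instances with this curve satisfies*
$$\frac{2\,p(N-2)}{p(2)}\ \le\ R^*\ \le\ \frac{2\,p(N)}{p(1)}+5 .$$

In plain terms: when $p_0=0$, we get $N-2\le R^*\le2N+5$. If instead $p(N)/p(1)=\kappa$ is held fixed while $N$ grows, the lower bound tends to $2\kappa$. So the coefficient in part (a) is optimal. Constant rent admits a constant ratio, and any growth beyond that comes from the memory filling up (proof in Appendix B).

**Theorem 2 (The exponential is exact).** *Every instance has $R(I)\le2^{N+1}-3$. For every $N\ge2$ and $\varepsilon>0$, each of the following families contains an instance with $R(I)\ge2^{N+1}-3-\varepsilon$:*

*(a) equal sizes and a geometric curve $p(m)=Q^{m-N}$ with $Q>1$;*

*(b) a proportional curve $p(m)=\rho m$, the same rent function for every item, and all sizes equal to $1$ except one.*

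In plain terms: treating the problem as a generic task system loses nothing in the worst case, once the useless empty head is discarded. Each family departs from PRB's Definition 1 in one respect. Family (a) bends the curve, and family (b) lets one class occupy more room than the others. Theorem 1 shows that some departure is necessary (proof in Appendix C).

**Theorem 3 (Randomization stops at linear).** *For every $N\ge2$, each family of Theorem 2 contains an instance on which no randomized policy has competitive ratio below $N/200$.*

In plain terms: on these families, randomization removes the exponential but cannot remove the dependence on $N$. The $O(N^2)$ bound that PRB derives from Bubeck et al. (2021) is within a factor $O(N)$ of optimal (proof in Appendix D).

## 5 BUILDING THE INSTANCES: A GAUSSIAN STAR

Any conflict graph can be drawn with Gaussian classes, in the spirit of Maehara (1984). Let $\Phi$ be the standard normal distribution function.

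**Lemma 4 (Graphs as crowding patterns).** *Fix a graph on the items and $\tau>0$. Put*
$$\varphi=\Phi\big(-\tau\sqrt{(1-1/N)/2}\big),\qquad \psi=\Phi\big(-\tau/\sqrt2\big).$$
*There are means in $\mathbb R^N$, with $\Sigma=I$, such that every $q\in W$ with $d$ neighbors in $W$ satisfies*
$$\min(d,1)\,\varphi\le E_q(W)\le d\varphi+N\psi .$$

Our instances use these means, with $\ell=1$ and $c_{\mathrm{ret}}=\psi$. Put $\eta=\sqrt{\varphi\psi}$. As $\tau\to\infty$ there are four separated scales,
$$\psi\ll\eta\ll\varphi\ll1 .$$
Asymptotic notation in the proofs refers to this limit, with $N$ fixed.

For Theorems 2 and 3 the graph is a star with leaves $1,\dots,N-1$ and hub $N$. We write a configuration as a word $a\in\{0,1\}^N$. For a leaf, $a_i=1$ means that it is in *memory*. For the hub, $a_N=1$ means that it is in the *head*. The empty head is the word $1^{N-1}0$, and $X$ denotes the set of all other words.

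For words $z\ne a$, let $j$ be the first index where they differ. The *shadow* of $z$ at $a$ is
$$\sigma(z,a)=(z_1,\dots,z_{j-1},z_j,z_j,\dots,z_j).$$
Set $\sigma(a,a)=a$.

**Lemma 5 (One query, one victim).** *For every $\delta>0$, each family of Theorem 2 contains service costs and a query rule $a\mapsto q(a)$ such that, for all distinct $a,z\in X$,*
$$c(a):=c_{q(a)}(a)>0\qquad\text{and}\qquad c_{q(a)}\big(\sigma(z,a)\big)\le\delta\,c(a).$$

The query $q(a)$ may be expensive in many configurations. It nevertheless spares every shadow but one, and steep prices make shadows cheap to maintain.

**Conclusion.** Demotion keeps the ratio finite, and the growth of rent sets its size. The best worst-case deterministic ratio is bounded for constant rent, linear in $N$ for proportional failures with equal sizes, and $2^{N+1}-3$ in general. Several questions remain open: the randomized ratio between $N$ and $N^2$, the randomized ratio for equal sizes and affine curves, and the effect of requiring equal prices.

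## A PROOFS OF THE SUPPORTING LEMMAS

### A.1 THREE REDUCTIONS

**Symmetric prices.** Put $w_i=(C_i+c_{\mathrm{dem},i})/2$. Promotions and demotions of an item alternate. Charging $w_i$ for both therefore changes any schedule's cost by at most $\sum_iw_i$, which does not affect competitive ratios. We use these symmetric prices throughout. Any positive $w_i$ can be realized with free demotion by taking $C_i=2w_i$.

**Nonempty heads.** Replace each maximal stay in $W=\emptyset$ by a stay in $\{i\}$, where $i$ belongs to the preceding configuration. For an initial stay take $i=1$.

Service costs do not rise, because $i$ is uncrowded and the memory is smaller. The move into the stay saves $w_i$, and the move out costs at most $w_i$ more. An initial stay adds at most $2w_1$. The replacement can be made online. So policies and offline schedules may be assumed never to serve from an empty head.

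**Averaging.** Suppose an adversary makes a deterministic policy pay at least a fixed positive amount in every round. Suppose it also maintains offline schedules with nonnegative weights of total $\Omega$. If, after the first round, their weighted cost per round is at most $\beta$ times the policy's, then
$$\mathrm{OPT}\le(\beta/\Omega)\,\mathrm{cost}+O(1).$$
The policy's cost is unbounded, so its ratio is at least $\Omega/\beta$.

### A.2 STEEP PRICES AND CAUSAL SCHEDULES

Let $c_{\max}$ be the largest service cost. The *steep prices* with parameter $H>1$ are $w_i=c_{\max}H^{N+1-i}$. They satisfy
$$c_{\max}+\sum_{i>k}w_i\le\frac{w_k}{H-1}.\tag{1}$$

Call a map $\pi$ on configurations *causal* if the location of item $i$ in $\pi(a)$ depends only on the locations of items $1,\dots,i-1$ in $a$. When the policy goes from $a$ to $a'$ in a round, a schedule *following* $\pi$ serves the query in $\pi(a)$ and then moves to $\pi(a')$. That move can be executed at the start of the next round.

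Suppose $k$ is the first item on which $a$ and $a'$ differ. The policy pays at least $w_k$. The schedule moves only items after $k$, so by (1) the whole round costs it at most $w_k/(H-1)$.

For fixed $z$, the map $\sigma(z,\cdot)$ is causal. Its $i$th bit is $z_j$ if $z$ and $a$ first differ at some $j<i$, and is $z_i$ otherwise.

### A.3 LEMMA 4: GRAPHS AS CROWDING PATTERNS

*Proof.* Let $A$ be the adjacency matrix. Its eigenvalues exceed $-N$, so $\tau^2(I+A/N)$ is the Gram matrix of some $\mu_1,\dots,\mu_N\in\mathbb R^N$. For $i\ne k$,
$$\|\mu_i-\mu_k\|^2=2\tau^2(1-A_{ik}/N).$$
A sample of class $q$ is closer to $\mu_k$ than to $\mu_q$ with probability $\Phi(-\|\mu_q-\mu_k\|/2)$. This is $\varphi$ for neighbors and $\psi$ otherwise. The error $E_q(W)$ is the probability of a union of these events, so it lies between their largest probability and their sum. Standard Gaussian tail estimates give $\varphi\to0$ and $\psi/\varphi\to0$. □

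### A.4 LEMMA 5: ONE QUERY, ONE VICTIM

*Proof.* Fix distinct $a,z\in X$, first differing at $j$. Call the shadow *upper* if $z_j=1$. It then has every leaf from $j$ onward in memory, and the hub in the head. Call it *lower* if $z_j=0$. It then has every leaf from $j$ onward in the head, and the hub in memory.

*Family (a).* Fix $Q>\max(1,2/\delta)$. Set $\Delta_N=1$, and $\Delta_i=\eta$ for the leaves. There are three cases.

1. *The hub is in memory.* Query the hub, so $c(a)\ge p(m)$, where $m$ is the memory size at $a$. An upper shadow pays $O(\varphi)$. For a lower shadow, $a_j=1$, so $j$ is a leaf. The shadow's memory is a proper subset of the memory at $a$, and it pays at most $\psi+p(m)/Q$.
2. *The hub and some leaf are in the head.* Query the last such leaf $v$, so $c(a)\ge\varphi$. A lower shadow has the hub in memory and pays $O(\eta)$. For an upper shadow, $a_j=0$, so $j\le v$. It has $v$ in memory and also pays $O(\eta)$.
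3. *$a=1^N$.* Query leaf $N-1$, so $c(a)=\Theta(\eta)$. The shadow is lower, and $j\le N-1$ because $z\ne1^{N-1}0$. It has the queried leaf in the head and the hub in memory, and pays $O(\psi)$.

*Family (b).* Give the leaves size $1$ and the hub size $S=\lceil1/\eta\rceil$. Set $p(m)=m/(S+N-1)$ and every $\Delta_i=1$. Rent is $1+o(1)$ while the hub is in memory, and $\Theta(\eta)$ otherwise. Again there are three cases.

1. *Some leaf has $a_i\ne a_N$.* Query the last such leaf $i$. It is in the same store as the hub, so $c(a)\ge\varphi$ for large $\tau$. We claim that bits $i$ and $N$ of the shadow are equal. If $j\le i$, both are $z_j$. If $j>i$, then $a_j=a_N$, so bit $N$ is $z_j=1-a_N=a_i$, which is also bit $i$. The shadow therefore keeps leaf $i$ and the hub in different stores, and pays $O(\eta)$.
2. *$a=0^N$.* Query the hub, so $c(a)=1+o(1)$. The shadow is upper and pays $O(\varphi)$.
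3. *$a=1^N$.* Argue as in case 3 above.

In both families, every case gives the required inequality once $\tau$ is large. □

## B PROOF OF THEOREM 1: THE RATIO FOLLOWS THE SPREAD

### B.1 PART (a): ONE METER PER ITEM

*Proof.* Let $b_i=r_i(s_i)$, so that item $i$'s rent always lies in $[b_i,\kappa b_i]$. Give each item a meter $y_i\in[0,w_i]$, initially $0$. On query $q$, simulate the following process for one unit of time.

- While $q\in M$, raise $y_q$ at rate $b_q$. Promote $q$ when $y_q$ reaches $w_q$.
- While $q\in W$, for each $k\in W\setminus\{q\}$ let $g_k$ be $\ell$ times the probability that the head assigns a sample of class $q$ to $k$. For every such $k$, lower both $y_q$ and $y_k$ at rate $g_k$. Demote an item when its meter reaches $0$.

Only finitely many moves occur, since only $q$ can be promoted and each refill takes time $w_q/b_q$.

The actual policy serves $q$ in the cheapest configuration visited during the simulation. Its service cost is at most the simulation's time average. By the triangle inequality, its total movement is at most the simulation's. It suffices to bound the simulated cost.

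Let $U$ be the total amount by which meters are raised, and let $V$ be the total crowding cost. Since $\sum_kg_k=\ell E_q(W)$, meters are lowered by $2V$ in total, so $2V\le U$. Every move of item $i$ follows meter travel $w_i$ since its previous move. Hence
$$\mathrm{cost}\le\underbrace{\kappa U}_{\text{rent}}+\underbrace{V}_{\text{crowding}}+\underbrace{U+2V}_{\text{movement}}\le(\kappa+\tfrac52)\,U.\tag{2}$$

Let $W^*$ be the optimum's configuration, and define
$$\Psi=\sum_{i\notin W^*}y_i+\sum_{i\in W^*}(w_i-y_i).$$
This potential is nonnegative and starts at $0$. When the optimum moves item $i$, it rises by at most $w_i$. We show that $U+\Psi$ grows at rate at most $2c_q(W^*)$ during the simulation.

While $y_q$ is raised, $U+\Psi$ is constant if $q\in W^*$. Otherwise it grows at rate $2b_q\le2c_q(W^*)$.

Lowering the pair $(y_q,y_k)$ raises $\Psi$ at rate $2g_k$ if both items are in $W^*$, and does not raise it otherwise. Suppose $q\in W^*$. A sample that head $W$ assigns to some $k\in W^*\setminus\{q\}$ is closer to $\mu_k$ than to $\mu_q$, so head $W^*$ misclassifies it too. These events are disjoint for different $k$. Therefore
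$$\sum_{k\in(W\cap W^*)\setminus\{q\}}g_k\le c_q(W^*),$$
which proves the rate bound.

Summing over time gives $U\le2\,\mathrm{OPT}$, and (2) finishes the proof. □

### B.2 PART (b): COUNTING LEAVES

*Proof.* An equal-size instance has spread at most $p(N)/p(1)$, so part (a) gives the upper bound.

*The instance.* Items $1$ and $2$ are *anchors*, joined by an edge. Items $3,\dots,N-1$ are $L=N-3$ leaves, each joined to the hub $N$. There are no other edges. Use Lemma 4, with $\Delta_N=1$, every other $\Delta_i=\eta$, and steep prices.

For the policy's current configuration, let $j$ be the number of leaves in the head. Let $u$ be the first anchor in memory, if there is one.

*The schedules.* There is one offline schedule for each pair $(b,\theta)$ with $b\in\{1,2\}$ and $\theta\in\{1,\dots,L+1\}$. Its weight is $\omega_\theta=\rho$ for $\theta\le L$, and $\omega_{L+1}=p(1)$. Thus
$$\sum_{\theta>j}\omega_\theta=p(L+1-j)\qquad(0\le j\le L),\tag{3}$$
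and the total weight is $2p(L+1)=2p(N-2)$.

The *threshold* of schedule $(b,\theta)$ is $\theta'=\theta$ if $u$ exists and $b=u$, and $\theta'=0$ otherwise. The schedule follows this causal map:

- Anchor $b$ is in memory, and the other anchor is in the head.
- A leaf is in memory exactly when the policy has at least $\theta'$ earlier leaves in the head.
- The hub is in the head exactly when $\theta'\le j$.

In particular, a schedule with $\theta'>j$ has memory $\{u,N\}$, of size $2$.

*The queries.* In each of four cases we name the query and compare costs in the current configurations.

1. *Both anchors are in the head.* Query anchor $1$. The policy pays at least $\varphi$. Every schedule separates the anchors and pays $O(\eta)$.
2. *The anchor $u$ exists and the hub is in memory.* Query the hub. The policy pays at least $p(L+1-j)$. Schedules with $\theta'\le j$ pay $O(\varphi)$. The others pay $p(2)+o(1)$, and by (3) their weight is $p(L+1-j)$.
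3. *The anchor $u$ exists, the hub is in the head, and $j\ge1$.* Query the policy's last leaf in the head. The policy pays at least $\varphi$. Schedules with $\theta'<j$ have that leaf in memory, and those with $\theta'>j$ have the hub in memory. Both kinds pay $O(\eta)$. The one schedule with $\theta'=j$ pays $(1+o(1))\varphi$ and has weight $\rho\le p(2)$.
4. *The anchor $u$ exists, the hub is in the head, and $j=0$.* Query $u$. The policy's memory contains $u$ and all leaves, so it pays at least $\eta\,p(L+1)$. Schedules with $b=u$ have total weight $p(L+1)$ and each pay $(1+o(1))\,\eta\,p(2)$. The others hold $u$ in the head without its neighbor and pay $O(\psi)$.

If the policy stays put, the weighted offline cost is therefore at most $(1+o(1))\,p(2)$ times its cost. If it moves, Appendix A.2 gives the same bound once $H-1\ge2p(N-2)/p(2)$. Averaging and letting $\tau\to\infty$ yields $R^*\ge2p(N-2)/p(2)$. □

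## C PROOF OF THEOREM 2: THE EXPONENTIAL IS EXACT

*Proof.* Let $n=2^N-1$, the number of nonempty heads.

*Upper bound.* By Appendix A.1, we may restrict both the policy and the optimum to nonempty heads and use symmetric prices. The result is a metrical task system on $n$ states. The theorem of Borodin et al. (1992) gives ratio $2n-1=2^{N+1}-3$.

*Lower bound.* Take service costs from Lemma 5 and steep prices. We may assume that the policy is in $X$ from the first round onward. When it is at $a$, the adversary asks $q(a)$.

We maintain $2n-1$ offline schedules of weight $1$, each carrying a label in $X$. When the policy is at $a$, one schedule has label $a$, and two have each other label. A schedule labelled $z$ is at $\sigma(z,a)$ and serves the query there.

If the policy stays, it pays $c(a)$. By Lemma 5, the schedules together pay at most $(1+2n\delta)\,c(a)$.

Suppose instead that it moves to $a'$, and let $k$ be the first changed index. It pays at least $w_k$. One schedule labelled $a'$ takes the label $a$, which restores the required multiplicities. That schedule moves from $\sigma(a',a)$ to $\sigma(a,a')$, and these words agree before index $k$. Every other schedule keeps its label and, by causality, moves only items after $k$. By (1), the total offline cost of the round, including service, is at most
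$$w_k+\frac{2n\,w_k}{H-1}.$$

Averaging gives
$$R(I)\ge\frac{2n-1}{1+2n\max\{\delta,\ 1/(H-1)\}}.$$
Taking $\delta$ small and $H$ large completes the proof. □

## D PROOF OF THEOREM 3: RANDOMIZATION STOPS AT LINEAR

*Proof.* Put $L=N-1$. Take service costs from Lemma 5 with $\delta\le1/2$. Rescale $\ell$ and $c_{\mathrm{ret}}$ together so that all service costs are at most $1$. Give the hub price $w_N=1$.

**Blocks.** For $a\in\{0,1\}^L$, the *block* of $a$ is the following list of queries. For each of the words $x=a0$ and $x=a1$ that lies in $X$, ask $q(x)$ exactly $\lceil1/c(x)\rceil$ times. Blocks have two properties.

(i) A policy that avoids the empty head, and whose leaves stay at $a$ throughout the block, pays at least $1$. It either moves the hub or serves all the repetitions aimed at its own configuration.

(ii) For $z\in\{0,1\}^L$, we have $\sigma(z1,a0)=\sigma(z1,a1)$. By Lemma 5, this configuration pays at most $4\delta$ on the block if $z\ne a$, and at most $3$ if $z=a$.

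**The random stream.** Fix a large integer $J\ge4$. A *phase* consists of $J^L$ blocks, for words $a(1),\dots,a(J^L)$. For $0\le k\le L$, partition the phase into *level-$k$ runs* of $J^{L-k}$ consecutive blocks. For $k\ge1$, draw bit $k$ of the word uniformly and independently at the start of each level-$k$ run. Phases are independent. Set
$$T_k=(J/2)^{L+1-k}\quad(1\le k\le L+1),\qquad w_k=2T_{k+1}\quad(1\le k\le L).$$

**Online cost.** We show that every deterministic policy avoiding the empty head pays at least $T_1$ per phase in expectation, from any starting configuration. Reveal $a(t)$ to it at the start of block $t$, which can only help. Let $x_t$ be its leaf word after that block, and define
$$G_t(x)=\mathbb E\big[\#\{s>t:a(s)=x\}\ \big|\ a(1),\dots,a(t)\big].$$
Then $G_0\equiv T_1$ and $G_{J^L}\equiv0$. We claim that the cost of block $t$ is at least
$$\mathbf 1[x_{t-1}=a(t)]+G_t(x_{t-1})-G_t(x_t).\tag{4}$$

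If no leaf moves, this is property (i). Otherwise let $k$ be the smallest index of a leaf that moves. After the current level-$k$ run ends, bits $k,\dots,L$ are fresh. The words $x_{t-1}$ and $x_t$ agree before index $k$, so those later blocks contribute equally to $G_t(x_{t-1})$ and $G_t(x_t)$.

The rest of the current level-$k$ run consists of block $t$ and, for each $j>k$, at most $J-1$ complete level-$j$ runs. Each such run contains at most $T_{j+1}/2$ matches in expectation. Hence (4) is at most
$$1+\sum_{j=k+1}^{L}T_j\le2T_{k+1}=w_k,$$
which proves the claim.

Given the history before block $t$, the first two terms of (4) have expectation $G_{t-1}(x_{t-1})$. Summing over $t$ telescopes to $T_1$.

**Offline cost.** We construct a schedule recursively. Consider a level-$(k-1)$ run, and suppose the schedule's first $k-1$ bits equal those of the run. Let $O_k$ bound its expected cost on the run, from any location of the remaining items, apart from an allowance of $4\delta$ per block. It will not move the first $k-1$ leaves. By (ii), we can take $O_{L+1}=w_N+3=4$.

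For $k\le L$, split the $J$ level-$k$ runs into groups of $B$, where $B$ divides $J$. In each group, set bit $k$ to the value $\beta$ drawn less often there, breaking ties arbitrarily. In a run whose bit is $\beta$, recurse. In any other run, set all later bits to $\beta$. This is a shadow for every block of that run, so (ii) covers its service by the allowance.

Let $Y$ be a sum of $B$ independent uniform signs. Hölder's inequality gives
$$\mathbb E|Y|\ge\frac{(\mathbb EY^2)^{3/2}}{(\mathbb EY^4)^{1/2}}\ge\sqrt{B/3}.$$
The less frequent value thus occurs at most $\frac B2\big(1-1/\sqrt{3B}\big)$ times in expectation. Deeper bits are independent of these draws, so we can take
$$O_k=\frac JB\,w_k+J\sum_{i>k}w_i+\frac J2\Big(1-\frac1{\sqrt{3B}}\Big)O_{k+1}.$$

Write $o_k=O_k/T_k$. At $k=L$, choosing $B=2$ gives $o_L\le8$. For $k<L$, we have $\sum_{i>k}w_i\le2w_{k+1}=8T_{k+1}/J$, and therefore
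$$o_k\le\Big(1-\frac1{\sqrt{3B}}\Big)o_{k+1}+\frac4B+\frac{16}J.$$

Suppose $o_{k+1}\le1/h$ with $h\ge1/8$. Choose $B=\lceil600h^2\rceil\le1200h^2$. If $J\ge3200h^2$, then
$$o_k\le\frac1h-\frac1{60h^2}+\frac1{150h^2}+\frac1{200h^2}=\frac1h-\frac1{200h^2}\le\frac1{h+1/200}.$$
The successive values of $h$ and $B$ do not depend on $J$. We may therefore take $J$ to be a sufficiently large common multiple of the $B$'s. Induction gives
$$o_1\le\Big(\frac18+\frac{L-1}{200}\Big)^{-1}=\frac{200}{N+23}.$$

The allowances total $4\delta J^L=2^{L+2}\delta\,T_1$ per phase. For small enough $\delta$, the expected offline cost per phase is thus at most $200\,T_1/N$, while every deterministic policy pays at least $T_1$.

A randomized policy is a distribution over deterministic ones, so it also pays at least $T_1$ per phase in expectation. Using arbitrarily many phases absorbs every additive constant, including those from Appendix A.1. Its competitive ratio is at least $N/200$. □
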